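# A short proof of NP-hardness for the optimal connectivity preserving ranking problem

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Nested candidates for an active module can be described by a vertex ranking whose prefixes are all connected. Alexeev et al. proved that finding such a ranking with the largest expected area under the ROC curve is NP-hard. Their reduction from Exact Cover by 3-Sets requires a sharp bound on the objective and an analysis of the rankings that attain it.

**Results:** We prove the same theorem by a reduction from Vertex Cover. We write the objective as a sum of costs of prefixes. Every prefix after the first costs at least the size of a minimum cover. Adding many vertices that do not affect the cost lets one ranking stay at this value for almost all of its length.

**Conclusions:** Two rough estimates suffice, and the structure of optimal rankings never has to be determined. The only external result used for the theorem is the NP-completeness of Vertex Cover.

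**Keywords:** Active module, Vertex ranking, ROC curve, NP-hardness, Vertex cover

## Background

An active module is a connected part of an interaction network that carries the signal observed in an experiment [1]. A single candidate module can be found by solving the Maximum-Weight Connected Subgraph (MWCS) problem [2]. To obtain nested candidates for different confidence levels, Isomurodov et al. [3] proposed to rank the vertices so that every prefix is connected.

Alexeev et al. [4] expressed the expected area under the ROC curve (AUC ROC) of a ranking through the probabilities of individual vertices. They then showed that maximizing it under the connectivity constraint is NP-hard, and that the decision version is NP-complete [4, Lemma 2 and Section S2]. Their reduction from Exact Cover by 3-Sets (X3C) is the only earlier proof of this theorem that we know.

Related problems appear in scheduling and in search theory. Happach and Schulz [5, Section 6] also used X3C, for a scheduling problem in which a job may start once one of its predecessors is finished. The expanding search problem has a fixed root and edge lengths. It was proved strongly NP-hard by Averbakh and Pereira [6] (we quote this result from [7]), and hard to approximate by Griesbach et al. [8], who start from the Steiner tree problem.

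In this paper we prove the theorem of Alexeev et al. by padding. The ingredients have precedents. Encoding a covering problem in an incidence graph with one side made into a clique is standard for Steiner trees [9], and rewarding elements while penalizing sets is the usual way to show that MWCS is hard. Adding many points, so that a sum of waiting times reflects a single quantity, is an idea familiar from the minimum latency problem [10]. Our contribution is to combine these by using padding vertices of *intermediate* probability, which removes the need for an exact extremal argument.

### Formalization of the ranking problem

Let $G$ be a connected graph on $n$ vertices. A *ranking* is an ordering $v_1,\dots,v_n$ of its vertices, and its *prefixes* are the sets $P_k=\{v_1,\dots,v_k\}$, $1\le k\le n$.

**Definition 1** A ranking is *connectivity preserving* if each of its prefixes induces a connected subgraph. Equivalently, every vertex except $v_1$ has a neighbor earlier in the ranking.

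The module $\mathcal M$ is a random connected vertex set of order $m$, where $0<m<n$, and $p_v=P(v\in\mathcal M)$. The ROC curve of a ranking starts at the origin. At step $i$ it moves up by $1/m$ if $v_i\in\mathcal M$, and to the right by $1/(n-m)$ otherwise. All input numbers are rational.

**Problem 1** (Optimal Connectivity Preserving Ranking, OCPR) *The input is $G$ and the probabilities $p_v$. The output is a connectivity preserving ranking whose expected AUC ROC is as large as possible.*

**Problem 2** (OCPR, decision version) *The input is $G$, numbers $p_v\in[0,1]$ and a bound $K$. The question is whether some connectivity preserving ranking satisfies $\sum_{i=1}^n i\,p_{v_i}\le K$.*

Modules of random order are also considered in [4]. A fixed order is a special case, so hardness carries over to that setting.

## Methods

### Expected AUC ROC of a ranking

The two problems are linked by the following formula [4, Lemma 1]. We include its proof by the classical rank-sum count (see, for example, [11]).

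**Lemma 1** *For a module of fixed order $m$, $0<m<n$, every ranking has expected AUC ROC*

$$1-\frac{1}{m(n-m)}\left(\sum_{i=1}^n i\,p_{v_i}-\frac{m(m+1)}2\right).$$

The proof is given in Section S1 of the Appendix.

### Padding with neutral vertices

By Lemma 1, an optimal ranking is one that minimizes $\sum_i i\,p_{v_i}$. The minimizers do not change if all $p_v$ are shifted by a constant or multiplied by a positive constant. Hence probabilities in the ratio $1:2:3$ act as weights $-1,0,1$, and the goal is to maximize the total weight of all prefixes.

Appending a vertex of weight zero repeats the weight of the current prefix. If many such *neutral* vertices are available, a ranking can reach a heaviest connected set and keep its weight for almost all steps. No prefix can do better, so the optimal total reveals this weight. Applying this observation to a graph that encodes vertex covers gives the theorem.

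**Theorem 1** (Alexeev et al. [4]) *OCPR is NP-hard, and its decision version is NP-complete.*

The proof is given in Section S2 of the Appendix.

## Results and discussion

### Comparison with the reduction from exact cover

The proof in [4] recognizes an exact cover as the equality case of an inequality. This takes four steps:

1. a root and a small probability $\varepsilon$ are chosen so that the root has to be ranked first;
2. the earliest possible position of the $j$-th element is determined for every $j$;
3. these positions are summed exactly to match the threshold;
4. the rankings attaining the threshold are described, and an exact cover is recovered by induction.

None of these steps occurs in Section S2. The ranking may start anywhere, and a cover is read directly from a single prefix, regardless of the order inside it. Neither of our two estimates has to be tight, so an ordinary covering problem can replace the exact one. The price is a larger instance: the number of vertices is quadratic in the size of the input graph, while the reduction in [4] is linear.

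### Restricted instances

Since it does not depend on exact positions, the argument adapts to sparse graphs. Its probabilities also arise in the statistical model of [4]. There the prior is uniform on connected sets of order $m$. Given the module, the $p$-values are independent, with density $aw^{a-1}$ inside it and uniform density outside.

**Corollary 1** *OCPR remains NP-hard on planar bipartite graphs of maximum degree at most four, even when the $p_v$ are the posterior probabilities for $m=1$, $a=1/2$ and $p$-values in $\{1,\frac14,\frac19\}$.*

The proof is given in Section S3 of the Appendix. It uses a theorem of Garey and Johnson and is not needed for Theorem 1.

## Conclusion

Neutral vertices turn the search for the best chain of connected sets into the search for one best connected set. This gives a short proof that OCPR is NP-hard, and shows that the ranking problem is hard for the same reason as the selection of a single module.

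## Appendix

### S1

*Proof of Lemma 1.* Fix $\mathcal M$, and let $i_1<\dots<i_m$ be the positions of its vertices. The $j$-th upward step of the ROC curve comes after $i_j-j$ steps to the right. Summing over horizontal strips, the part of the unit square above the curve has area

$$\sum_{j=1}^m\frac{i_j-j}{m(n-m)}=\frac1{m(n-m)}\left(\sum_{i:\,v_i\in\mathcal M}i-\frac{m(m+1)}2\right).$$

Subtracting this from one and taking expectations gives the formula. □

### S2

*Proof of Theorem 1.* The decision version is in NP, with the ranking as a certificate. We reduce from the following problem, which is NP-complete [12].

**Problem VC** (Vertex Cover) *Given a graph $H=(U,E)$ with $E\neq\emptyset$ and an integer $t\ge0$, decide whether some set of at most $t$ vertices contains an end of every edge.*

Put $h=|U|+|E|$, and let $Z$ be a set of $L=h^2+1$ new vertices. The graph $G$ has vertex set $U\cup Z\cup E$, so $n=h+L$. The set $U\cup Z$ is a clique, and each $e\in E$ is adjacent exactly to its two ends. With $N=|U|+2L+3|E|$, define

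$$p_v=\frac1N\ \text{ on } U,\qquad p_v=\frac2N\ \text{ on } Z,\qquad p_v=\frac3N\ \text{ on } E.$$

These numbers sum to one, so they are the vertex probabilities of a random module of order $m=1$.

Define the *cost* of a vertex set $P$ and the *total cost* of a ranking by

$$c(P)=|P\cap U|+|E\setminus P|,\qquad C=\sum_{k=1}^n c(P_k).$$

The vertex $v_i$ lies in $n+1-i$ prefixes and is missing from $i-1$. Since $Np_v-2$ equals $-1,0,1$ on $U,Z,E$ respectively,

$$C=\sum_{v_i\in U}(n+1-i)+\sum_{v_i\in E}(i-1)=N\sum_{i=1}^n i\,p_{v_i}-D, \tag{1}$$

where $D=(n+1)(n-|U|)+|E|$ does not depend on the ranking.

**Proposition** *The graph $H$ has a vertex cover of size at most $t$ if and only if $G$ has a connectivity preserving ranking with $C\le Lt+h^2$.*

*Proof.*

- VC ⇒ OCPR. Let $S$ be a cover with $|S|\le t$. Rank $S$ first, then $E$, then $Z$, then $U\setminus S$. Every vertex after the first has an earlier neighbor in $S$. The $L$ prefixes ending in $Z$ cost $|S|$ each, and the other $h$ prefixes cost at most $h$ each. Thus $C\le Lt+h^2$.

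- VC ⇐ OCPR. Let $P$ be a connected prefix with at least two vertices. Every $e\in P\cap E$ has a neighbor in $P$, and this neighbor is an end of $e$. So $P\cap U$, together with one end of each edge in $E\setminus P$, is a cover of size at most $c(P)$. If there is no cover of size at most $t$, every connectivity preserving ranking therefore has
$$C\ge(n-1)(t+1)\ge L(t+1)>Lt+h^2.\qquad\square$$

By (1), taking $K=(Lt+h^2+D)/N$ gives a polynomial-time reduction from VC to the decision version. By Lemma 1, a solution of OCPR minimizes $\sum_i i\,p_{v_i}$, so it also decides the VC instance. □

### S3

*Proof of Corollary 1.* Garey and Johnson [13] proved the following problem NP-complete: given a planar graph $H$ of maximum degree at most four and an integer $t$, decide whether $H$ has a vertex cover of size at most $t$ that induces a connected subgraph. We may assume that $H$ is connected and has at least two edges, since the other cases are immediate after deleting isolated vertices.

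Keep the vertices, probabilities and costs of Section S2, and change only the edges of $G$. Join each $e\in E$ to its ends, make $Z$ a path, and join one end of this path to one vertex of $E$. Then $G$ is a subdivision of $H$ with a pendant path. It is planar and bipartite, and its degrees are at most four. Identity (1) still holds, so we check the Proposition for connected covers.

- If $S$ is a connected cover with $|S|\le t$, then $S\cup E$ is connected in $G$. Rank it in breadth-first order, then rank $Z$ along the path, and finish with $U\setminus S$. As before, $C\le Lt+h^2$.

- For the converse, it is enough to obtain from each connected prefix $P$ a connected cover of size at most $c(P)$.

  A nonempty connected set $A$ in $H$ that leaves $r$ edges uncovered extends to a connected cover by at most $r$ vertices. Indeed, among the ends of uncovered edges choose one nearest to $A$. It is adjacent to $A$, since otherwise the last edge of a shortest path to it would be uncovered and have a nearer end. Add it to $A$ and repeat.

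  If $P\cap U\ne\emptyset$, take $A=P\cap U$. No simple path between vertices of $U\cup E$ enters $Z$, so $A$ is connected in $H$ and covers $P\cap E$. Its extension has size at most $c(P)$. If $P\cap U=\emptyset$, then $|P\cap E|\le1$. Extending a single vertex of degree at least two in $H$ gives a connected cover of size at most $1+(|E|-2)\le c(P)$.

Finally, for $m=1$ and $a=1/2$, Bayes' formula makes the posterior probability of a vertex with $p$-value $w$ proportional to $w^{-1/2}$. The $p$-values $1,\frac14,\frac19$ on $U,Z,E$ give the required ratio $1:2:3$. □

#### Abbreviations

AUC: area under the curve; MWCS: maximum-weight connected subgraph; OCPR: optimal connectivity preserving ranking; ROC: receiver operating characteristic; VC: vertex cover; X3C: exact cover by 3-sets
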